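# Optimal Ratios for Contextual Submodular Prediction with a Single Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that proposes a list of $m$ options is commonly compared with the best list of $k$ policies from a given class. For monotone submodular rewards, Ross et al. (2013) showed that one no-regret learner earns a fraction $1-e^{-m/k}$ of this benchmark. We show that when rewards are set functions on $n$ items, one learner can earn the larger fraction

$$1-\prod_{i=0}^{m-1}\Big(1-\frac{n}{k(n-i)}\Big)_+ ,$$

with an additive error of the same order and polynomial overhead, however large the policy class is. When $k$ divides $n$, this ratio is exactly optimal among algorithms that search the class through a single-policy optimization oracle. For every $n,m,k$ we characterize the optimal ratio in this model and show that one learner attains it.

## 1 Introduction

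A motion planner that tries several seed trajectories, or a recommender that fills several slots, is judged on its whole list. Similar entries add little to each other, so the reward is naturally submodular. The reward can be measured on training examples, but at test time the list must be chosen from features alone.

Ross et al. (2013) reduced this problem to a single online learner. Their algorithm, SCP, fills $m$ slots with independent draws from the learner's distribution over policies. Up to a vanishing error, it earns a fraction $1-e^{-m/k}$ of the value of the best $k$ policies. Their proof in fact gives the greedy ratio

$$\rho_0=1-(1-1/k)^m .$$

Since policy classes are large, this may look like the best one can hope for.

However, the prediction is a list of *items*, and there are often far fewer items than policies. We keep the single learner and change how its distribution is turned into a list. Our results are as follows.

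- A tilted form of sampling without replacement attains the ratio in the abstract. It exceeds $\rho_0$ for every finite $n$ once $m,k\ge2$. For $m=k=n/2$ it exceeds $3/4$.
- Two further samplers give better ratios when $k$ is a large fraction of $n$, or when rewards have bounded curvature.
- We characterize the best ratio available to any algorithm that uses a single-policy oracle. We also show that such an algorithm cannot beat $\rho_0$ if it commits to a list of policies, so no new analysis of SCP could give our result.

For general rewards, the gain over $\rho_0$ vanishes as $n\to\infty$ with $m,k$ fixed. Our lower bound shows that this is unavoidable.

## 2 Related Work

Two lines of work are relevant. The first reduces list prediction to simpler learning problems. Streeter and Golovin (2008) use one learner per slot, Dey et al. (2012) add context, and Ross et al. (2013) use one learner in total. Without context, Harvey et al. (2020) obtain regret $O(\sqrt{kT\ln(n/k)})$ at ratio $1-\kappa/e-\epsilon$, where $\kappa$ is the curvature. Nikolaou and Terzi (2026) obtain $\sqrt T$ regret at ratio $1-1/e$ under bandit feedback. For general rewards, we know of no agnostic reduction to single-policy learning with a ratio above $\rho_0$.

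The second line studies offline maximization when $k=cn$. Building on Feldman et al. (2011), Filmus et al. (2024) obtain the ratio $1-(1-c)^{1/c}$ for $m=k$. Feldman and Kuhnle (2025) determine the asymptotically optimal polynomial-time ratio at every density, also for $m\neq k$. For $m=k$ it is

$$1-(1-c)^{1/c}\quad(c\le\tfrac12),\qquad 1-\frac{1-c}{1+2\sqrt{c(1-c)}}\quad(c\ge\tfrac12).\tag{1}$$

These algorithms query the reward before choosing items, which we cannot do at test time. If applied to the choice of policies, they see the negligible density $k/|\Pi|$. Our guarantees are at least (1) in the contextual setting, and are exact at finite sizes when $k$ divides $n$.

Several of our tools are borrowed. Our second sampler uses the affine shift of Filmus et al. (2024). Its analysis is a weighted form of the three-segment inequality of Ene and Nguyen (2026, Lemma 3.1), which descends from double greedy (see Buchbinder et al., 2014). Our third sampler combines the curvature decomposition of Sviridenko et al. (2017) with the non-oblivious potential of Filmus and Ward (2014) and Zhang et al. (2022). Lemma 3 is an instance of the duality between oblivious rounding and integrality gaps (Feige et al., 2016). To our knowledge, the tilted sampler and the policy-oracle lower bound are new.

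## 3 Background

Let $\mathcal S$ be a set of $n$ items, let $1\le m,k\le n$, and put $k'=\min(m,k)$. A *reward* is a monotone submodular function $f:2^{\mathcal S}\to[0,1]$ with $f(\emptyset)=0$. A list is valued by the set of its items. The benefit of an item is $b(s|L)=f(L\cup\{s\})-f(L)$. We use the standard inequality

$$f(O)\le f(L)+\sum_{s\in O}b(s|L).\tag{2}$$

Ross et al. also allow rewards that depend on order and multiplicity. Theorems 1(a) and 2 hold for those rewards, with the same proofs, provided a repeated item has zero benefit. Without this proviso, Theorem 2 still applies with ratio $\rho_0$.

### 3.1 Learning Problem

States $x$ are drawn from an unknown distribution, and each has a reward $f_x$ that can be evaluated only during training. A policy maps states to items. For a class $\Pi$, the benchmark is

$$F^*=\max_{\pi_1,\dots,\pi_k\in\Pi}\ \mathbb E_x\, f_x(\{\pi_1(x),\dots,\pi_k(x)\}).$$

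This is the benchmark of Ross et al. We make no realizability assumption. The *context-free* case is the one where $\Pi$ consists of the $n$ constant policies.

## 4 Context-free List Optimization

Here the learner holds one distribution $q$ over items. We need a way to turn $q$ into a list, and a way to score items so that low regret implies a good list.

**Definition 1.** A *sampler* maps each $q$ to a random list $L$ of at most $m$ items, without access to the reward. It has *ratio* $\rho\in[0,1]$ if, given any reward $f$, it can also produce a random score $r:\mathcal S\to[0,k']$ such that $\mathbb E\langle q,r\rangle\le1$ and, for all $o_1,\dots,o_k\in\mathcal S$,

$$\mathbb E f(L)\ \ge\ \rho f(\{o_1,\dots,o_k\})-\mathbb E\Big[\frac1k\sum_{j=1}^k r(o_j)-\langle q,r\rangle\Big].\tag{3}$$

Write $L_i$ for the first $i$ items of $L$. SCP samples independently and uses the score $r(s)=\sum_i(1-1/k)^{m-i}b(s|L_{i-1})$. By Lemma 2 of Ross et al., it has ratio $\rho_0$.

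Our efficient samplers first choose, by any fixed rule, a vector $y$ with

$$\min(1,kq_s)\le y_s\le1,\qquad \sum_s y_s=k.$$

They then produce a list and a vector $g$, and report the score

$$r(s)=k\,g_s\,\mathbf 1[kq_s<1].\tag{4}$$

**Tilted sampling.** Define

$$\beta=\prod_{i=0}^{m-1}\Big(1-\frac{n}{k(n-i)}\Big)_+,\qquad u(L)=\sum_{s\notin L}y_s .$$

> **Algorithm 1 (tilted sampler).**
>
> 1. Let $H$ consist of the $m-1$ items with largest $y_s$. If $(1-\beta)u(H)\le1$, append at most one item to $H$, choosing $s\notin H$ with probability $(1-\beta)y_s$. Return this list, with $g_s=(1-\beta)b(s|H)$.
> 2. Otherwise draw $m$ items in turn. The $i$-th is $s\notin L_{i-1}$ with probability $y_s/u(L_{i-1})$.
> 3. Let $C=1+m\ln(1/\beta)$. For $0\le i\le m$ put
> $$W_i=\prod_{j=0}^{i-1}\Big(1-\frac1{u(L_j)}\Big)^{-1},\qquad V_i=\min(W_i,\,C/\beta).$$
> 4. With probability $\beta V_m/C$, return $L_m$, with
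> $$g_s=\sum_{i=1}^m\frac{V_i-V_{i-1}}{V_m}\,b(s|L_{i-1}).$$
> Otherwise go back to step 2.

The discount $1-1/k$ of SCP has become $1-1/u(L)$, which improves as the list uses up mass. This discount is random and correlated with the reward already collected. The acceptance step corrects for that correlation.

The correction is needed. Take $n=4$, $m=k=2$ and $y=(1,\frac13,\frac13,\frac13)$, and let the reward be the indicator of the first item. Step 2 alone misses this item with probability $1/5$, whereas $\beta=1/6$.

**Shifted sampling.** Let $\theta\in(0,1]$ be the unique solution of

$$n\theta^2+2k\theta(1-\theta)=m.$$

Put $z_s=\theta^2+2\theta(1-\theta)y_s$. Then $z\in[0,1]^n$ and $\sum_s z_s=m$. The sampler applies randomized pipage rounding to $z$.

**Direct sampling.** When $m=k$, this sampler applies randomized pipage rounding to $y$ itself. The vectors $g$ for the last two samplers are given in the appendix.

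### 4.1 Theoretical Guarantees

A reward has curvature at most $\kappa$ if $b(s|\mathcal S\setminus\{s\})\ge(1-\kappa)f(\{s\})$ for all $s$.

**Theorem 1.** *The three samplers run in expected polynomial time and compute their scores with $O(mn)$ evaluations of $f$.*

*(a) The tilted sampler has ratio $\rho_1=1-\beta$.*

*(b) The shifted sampler has ratio $\rho_2=2\theta-\theta^2$.*

*(c) For $m=k$, the direct sampler has ratio $1-\kappa/e$ on rewards of curvature at most $\kappa$.*

Each factor of $\beta$ is at most $1-1/k$. By Bernoulli's inequality, it is also at most $(1-\frac1{n-i})^{n/k}$. Hence

$$\rho_1\ \ge\ \max\{\rho_0,\ 1-(1-m/n)^{n/k}\}\ >\ 1-e^{-m/k}.$$

For $m=k=cn$ we have $\theta=\sqrt c/(\sqrt c+\sqrt{1-c})$, and $\rho_2$ is the second expression in (1). The context-free learning guarantee is the case $|\Pi|=n$ of Corollary 1 below.

## 5 Contextual List Optimization with a Single Learner

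The learner now holds a stochastic policy $p$, which assigns a distribution $p(\cdot|x)$ over items to each state. Usually $p$ is induced by a distribution over $\Pi$, but it may come from a larger class. It does not take the partial list as input.

> **Algorithm 2.** For $t=1,\dots,T$:
>
> 1. Obtain $p_t$ from the learner, draw a state $x_t$, and put $q_t=p_t(\cdot|x_t)$.
> 2. Run the sampler on $q_t$ to get $L_t$, and compute its score $r_t$ from $f_{x_t}$.
> 3. Give the learner the cost-sensitive example with features $x_t$ and costs $k'-r_t(s)$.

The learner's regret against single policies is

$$R=\max_{\pi\in\Pi}\sum_{t=1}^T r_t(\pi(x_t))-\sum_{t=1}^T\langle q_t,r_t\rangle .$$

Let $F(p)$ be the expected reward, on a fresh state $x$, of the list sampled from $p(\cdot|x)$. The final predictor $\bar p$ uses $p_t$ for a uniformly random $t$, so $F(\bar p)=\frac1T\sum_tF(p_t)$.

### 5.1 Theoretical Guarantees

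**Theorem 2.** *Run Algorithm 2 with any learner and a sampler of ratio $\rho$. In particular, $\rho=\max(\rho_1,\rho_2)$ is available in expected polynomial time. For $\delta\in(0,1)$ and $T\ge k'\ln(1/\delta)$, with probability at least $1-\delta$,*

$$F(\bar p)\ \ge\ \rho F^*-\frac RT-2\sqrt{\frac{3k'\ln(1/\delta)}{T}} .$$

For randomized learners, Theorem 2 of Ross et al. has ratio $1-e^{-m/k}$ and last term $3\sqrt{2k'\ln(2/\delta)/T}$. In both theorems the regret is measured on losses in $[0,k']$.

**Corollary 1.** *Let $|\Pi|=N\ge k$. If the learner is Weighted Majority with a suitable rate, then with probability at least $1-\delta$,*

$$F(\bar p)\ \ge\ \rho F^*-5\sqrt{\frac{k'}{T}\ln\frac{2eN}{k\delta}} .$$

Independence of the states is not needed for a bound in expectation. For any fixed sequence of states, summing (3) shows that the expected total reward is at least $\rho$ times that of the best $k$ policies, minus $\mathbb E R$.

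### 5.2 Optimality

Let $f^+(q)$ be the maximum of $\mathbb E f(\{o_1,\dots,o_k\})$ over all joint laws in which each $o_j$ has law $q$. Let $\rho^*=\rho^*(n,m,k)$ be the largest number with the following property: for every $q$ there is a law $\mu_q$ on sets of at most $m$ items such that

$$\mathbb E_{L\sim\mu_q}f(L)\ge\rho^*f^+(q)\quad\text{for every reward }f.\tag{5}$$

A largest such number exists by compactness.

**Theorem 3.** *There is a sampler of ratio $\rho^*$, not necessarily efficient, and no sampler has a larger ratio. Moreover:*

*(a) if $k$ divides $n$, then $\rho^*=\rho_1$;*

*(b) if $n/2\le k<n$, then $\rho_2\le\rho^*\le\rho_2+\frac1{4(n-k)}$.*

We do not have a closed form for $\rho^*$ in general. We next show that it limits a much wider family of algorithms.

Index the policies as $\pi_1,\dots,\pi_N$. A *policy oracle* receives an arbitrary real function $\psi$ of an index and a policy. It returns the index $i$ maximizing $\psi(i,\pi_i)$, the smallest in case of ties, together with a full description of $\pi_i$. One call can solve a cost-sensitive classification problem or look up a named policy. With Gumbel noise added to $\psi$, one call can sample from Weighted Majority.

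A *$(T,Q)$-algorithm* sees $T$ training states with their entire reward functions, and then a test state without its reward. It accesses $\Pi$ through at most $Q$ oracle calls and outputs at most $m$ items. Its computation is otherwise unrestricted. It is *proper* if it chooses $m$ policies of $\Pi$ before seeing the test state and outputs their predictions.

**Theorem 4.** *Fix $n,m,k$ and $\rho>\rho^*$. There are $\epsilon,K>0$ such that, for all $T,Q\ge1$ and $N\ge KQ$, every $(T,Q)$-algorithm has expected test reward at most $\rho F^*-\epsilon$ on some instance with $N$ policies. For proper algorithms the same holds for every $\rho>\rho_0$, even with additive rewards.*

Thus beating $\rho^*$ takes a number of calls linear in $|\Pi|$, whatever the amount of data. SCP with Weighted Majority over $\Pi$ is a proper algorithm making $m(T+1)$ calls, so its ratio is exactly $\rho_0$.

Algorithm 2 also fits this model. In each round, use the empirical distribution of $T$ draws from Weighted Majority. This moves $q_t$ by at most $\sqrt{n/T}$ in expected $\ell_1$ norm, so it adds at most $k'\sqrt{n/T}$ to $\mathbb E R/T$. It uses $T^2$ calls. Hence $\rho^*$ is the exact threshold of the model, and one learner reaches it.

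## 6 Numerical Comparison

The table evaluates the guarantees for $n=30$, the number of seed trajectories in the manipulation task of Ross et al. Entries are rounded down. The new ratios in the first four rows are optimal by Theorems 3 and 4.

| $k$ | $m$ | $1-e^{-m/k}$ | $\rho_0$ | $\max(\rho_1,\rho_2)$ |
|---|---|---|---|---|
| 5 | 5 | 0.632 | 0.672 | **0.701** |
| 10 | 10 | 0.632 | 0.651 | **0.719** |
| 10 | 20 | 0.864 | 0.878 | **0.970** |
| 15 | 15 | 0.632 | 0.644 | **0.758** |
| 24 | 24 | 0.632 | 0.639 | **0.888** |

## A Proofs of Theoretical Results

### A.1 Preliminaries

For $z\in[0,1]^n$, let $S_z$ contain each item $s$ independently with probability $z_s$. The multilinear extension of $f$ is $\hat f(z)=\mathbb E f(S_z)$. Its derivative $\partial_s\hat f(z)=\mathbb E\,b(s|S_z\setminus\{s\})$ is nonincreasing in $z$. One draw of $S_z$ gives an unbiased estimate of this derivative with values in $[0,1]$.

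We use one published result (Călinescu et al., 2011). If $\sum_sz_s=m$, randomized pipage rounding outputs, in polynomial time and without evaluating $f$, a random set $L$ of $m$ items such that $\mathbb Ef(L)\ge\hat f(z)$ for every submodular $f$.

**Lemma 1.** *Suppose $g\in[0,k'/k]^n$ and, for every $O\subseteq\mathcal S$,*

$$\mathbb Ef(L)\ge\rho f(O)+\mathbb E\langle g,y-\mathbf 1_O\rangle.\tag{6}$$

*Then the score (4) satisfies Definition 1.*

*Proof.* Clearly $r\in[0,k']^n$ and $\langle q,r\rangle\le\langle g,y\rangle$. Taking $O=\emptyset$ in (6) gives $\mathbb E\langle g,y\rangle\le1$.

Now let $O=\{o_1,\dots,o_k\}$, and let $c_s$ count the indices $j$ with $o_j=s$. If $kq_s\ge1$, then $y_s=1$, so $g_s(\mathbf 1_O(s)-y_s)\le0$. Otherwise $g_s(\mathbf 1_O(s)-y_s)\le g_s(c_s-kq_s)$. Summing over $s$ gives

$$\langle g,\mathbf 1_O-y\rangle\le\frac1k\sum_jr(o_j)-\langle q,r\rangle ,$$

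and (3) follows. ∎

Write $\mathbb E_0$ for expectation over one execution of step 2 of Algorithm 1. Put $u_i=u(L_i)$ and $Z=\mathbb E_0V_m$.

**Lemma 2.** *If $(1-\beta)u(H)>1$, then $\beta>0$, steps 2–4 are well defined, and $Z\ge1/\beta$.*

*Proof.* By the choice of $H$, we have $u(H)\le k(n-m+1)/n$. If $\beta=0$, its last factor vanishes, and this bound gives $u(H)\le1$, a contradiction. For $i<m$ we have $u_i\ge u(H)$, and so

$$1-1/u_i>\beta>0.\tag{7}$$

By Cauchy–Schwarz over the $n-i$ unused items,

$$\mathbb E_0[u_{i+1}\mid L_i]=u_i-\frac{1}{u_i}\sum_{s\notin L_i}y_s^2\ \le\ u_i\Big(1-\frac1{n-i}\Big).$$

Hence $\mathbb E_0u_i\le k(n-i)/n$. The function $u\mapsto-\ln(1-1/u)$ is convex and decreasing on $(1,\infty)$. Jensen's inequality therefore gives $\mathbb E_0\ln W_m\ge\ln(1/\beta)$.

Put $X=\ln(\beta W_m)$. Then $\mathbb E_0X\ge0$, and (7) gives $X\le m\ln(1/\beta)=C-1$. Consequently

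$$\beta V_m=\min(e^X,C)\ge1+X .$$

Taking expectations gives $\beta Z\ge1$. ∎

The next two lemmas serve the lower bounds. Call a finitely supported random tuple $(f,o_1,\dots,o_k)$ *balanced* if there is a fixed $q$ such that, conditionally on $f$, each $o_j$ has law $q$. For such a tuple put

$$v=\max_{|S|\le m}\mathbb Ef(S),\qquad v^*=\mathbb Ef(\{o_1,\dots,o_k\}).$$

**Lemma 3.** *Every balanced tuple satisfies $v\ge\rho^*v^*$. For every $\rho>\rho^*$, some balanced tuple satisfies $v<\rho v^*$.*

*Proof.* Averaging (5) over $f$ gives $v\ge\rho^*\mathbb Ef^+(q)\ge\rho^*v^*$.

If $\rho>\rho^*$, there is a $q$ such that every law $\mu$ satisfies $\mathbb E_\mu f(L)<\rho f^+(q)$ for some $f$. These conditions define an open cover of the simplex of laws $\mu$, so finitely many rewards suffice. The minimax theorem gives a distribution on these rewards with $\mathbb Ef(S)<\rho\,\mathbb Ef^+(q)$ for all $|S|\le m$. Given $f$, draw $(o_j)$ from a law attaining $f^+(q)$. ∎

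**Lemma 4.** *For any balanced tuple, any $M\ge1$ and any $N>k$, there is a random instance with $M$ states and $N$ policies such that $\mathbb EF^*\ge v^*$, while every $(T,Q)$-algorithm has expected reward at most*

$$v+T/M+k^2Q/N.$$

*Proof.* Let the states be uniform on $\{1,\dots,M\}$. Choose distinct indices $J=(j_1,\dots,j_k)$ uniformly at random. For each state $x$, draw an independent copy of the tuple and set $f_x=f$ and $\pi_{j_l}(x)=o_l$. Draw all other values $\pi_i(x)$ independently from $q$. The policies in $J$ show that $\mathbb EF^*\ge v^*$.

Define the *censored run* to use the same coins and sampled states as the true run, but with an oracle that maximizes only over $i\notin J$. Let $E_l$ be the event that, in some call of the censored run, $j_l$ would have beaten the returned index, ties included. If no $E_l$ occurs, the two runs coincide.

The event $E_l$ is determined by $J$, the coins, the sampled states, the rewards, the policies outside $J$, and the single policy $\pi_{j_l}$. By balance, these have the same joint law as in the *null instance*, where all values of all $N$ policies are independent draws from $q$. So $E_l$ has the same probability in both instances.

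In the null instance, $E_l$ implies that the true run receives an index in $J$ at some call. That run is independent of $J$ and receives at most $Q$ indices. Hence $\Pr(E_l)\le kQ/N$. By a union bound, the two runs on the original instance differ with probability at most $k^2Q/N$.

The test state appears in training with probability at most $T/M$. When it does not, the output of the censored run is independent of the test reward, and so has expected value at most $v$. ∎

### A.2 Proofs of Main Results

For Theorem 1 we verify the hypotheses of Lemma 1.

**Proof of Theorem 1(a).** We first check the range of $g$. In step 1, $0\le g_s\le1-\beta$. In step 4, $0\le g_s\le1-1/W_m$. This suffices if $m\ge k$. If $m<k$, both $k(n-i)/n$ and $u_i$ are at least $k-i$. So both $\beta$ and $1/W_m$ are at least

$$\prod_{i=0}^{m-1}\Big(1-\frac1{k-i}\Big)=1-\frac mk,$$

and $g_s\le m/k$.

Suppose the algorithm returns in step 1. Then $\mathbb Ef(L)=f(H)+\langle g,y\rangle$. By (2), $(1-\beta)f(O)\le f(H)+\langle g,\mathbf 1_O\rangle$. Together these give (6).

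Otherwise, note that $V_i$ is determined by $L_{i-1}$, that $V_0=1$, and that

$$(1-1/u_{i-1})V_i\le V_{i-1}\le V_i .$$

Hence $V_i/u_{i-1}\ge V_i-V_{i-1}\ge0$. Write $b_{i-1}$ for the vector $b(\cdot|L_{i-1})$, which vanishes on $L_{i-1}$. Then

$$\begin{aligned}
\mathbb E_0[V_if(L_i)\mid L_{i-1}]
&=V_if(L_{i-1})+\frac{V_i}{u_{i-1}}\langle b_{i-1},y\rangle\\
&\ge V_{i-1}f(L_{i-1})+(V_i-V_{i-1})\big[f(L_{i-1})+\langle b_{i-1},y\rangle\big]\\
&\ge V_{i-1}f(L_{i-1})+(V_i-V_{i-1})\big[f(O)+\langle b_{i-1},y-\mathbf 1_O\rangle\big],
\end{aligned}$$

where the last line uses (2). Taking expectations and summing over $i$,

$$\mathbb E_0[V_mf(L_m)]\ge(Z-1)f(O)+\mathbb E_0\big[V_m\langle g,y-\mathbf 1_O\rangle\big].$$

The accepted list has density $V_m/Z$ with respect to the law of step 2. Dividing by $Z$ therefore gives (6) with ratio $1-1/Z$. By Lemma 2, this is at least $1-\beta$.

Each attempt is accepted with probability $\beta Z/C\ge1/C$. Every positive factor of $\beta$ is at least $1/(kn)$, so the expected number of attempts is at most $C\le1+m^2\ln(kn)$. The reward is evaluated only for the accepted list. ∎

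**Proof of Theorem 1(b).** Put $\lambda=2\theta(1-\theta)$ and

$$A_s=\int_0^1\partial_s\hat f(\tau z)\,d\tau,\qquad A'_s=\int_0^1\partial_s\hat f\big(\tau z+(1-\tau)\mathbf 1\big)\,d\tau .$$

Then $A_s\ge A'_s$. Let

$$\bar g_s=\lambda\big[(1-z_s)A_s+z_sA'_s\big].$$

Obtain $g$ by drawing $\tau$ uniformly and replacing each derivative by its one-draw estimate. Then $\mathbb Eg=\bar g$. Also $0\le g_s\le\lambda\le k'/k$, because $\lambda\le1$ and $\lambda k\le m$.

Integrate the gradient along the segments to $z$ from $\mathbf 0$, from $\mathbf 1$, and from $\mathbf 1_O$. At each time, the third point lies coordinatewise between the other two. This gives

$$\begin{aligned}
\hat f(z)&=\sum_sz_sA_s,\\
\hat f(z)&=f(\mathcal S)-\sum_s(1-z_s)A'_s,\\
\hat f(z)&\ge f(O)-\sum_{s\in O}(1-z_s)A_s+\sum_{s\notin O}z_sA'_s .
\end{aligned}$$

Average these with weights $(1-\theta)^2$, $\theta^2$ and $\lambda$. Since $f(\mathcal S)\ge f(O)$ and $\theta^2+\lambda=\rho_2$,

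$$\hat f(z)\ge\rho_2f(O)-\langle\bar g,\mathbf 1_O\rangle+\sum_s\Big[(1-\theta)^2z_sA_s+\big(\lambda z_s-\theta^2(1-z_s)\big)A'_s\Big].$$

We have $\bar g_sy_s=(z_s-\theta^2)[(1-z_s)A_s+z_sA'_s]$. Expanding shows that the $s$-th summand equals

$$\bar g_sy_s+(z_s-\theta)^2(A_s-A'_s)\ \ge\ \bar g_sy_s .$$

Pipage rounding now gives (6). ∎

**Proof of Theorem 1(c).** Let $\ell_s=b(s|\mathcal S\setminus\{s\})$ and $h(S)=f(S)-\sum_{s\in S}\ell_s$. Then $h$ is monotone submodular, and $h(O)\le\kappa f(O)$. Let $g_s$ be the one-draw estimate of $\ell_s+e^{\tau-1}\partial_s\hat h(\tau y)$, with $\tau$ uniform in $[0,1]$. It lies in $[0,1]$.

Averaging (2) for $h$ over $L=S_{\tau y}$ gives $\hat h(\tau y)\ge h(O)-\langle\nabla\hat h(\tau y),\mathbf 1_O\rangle$. Therefore

$$\begin{aligned}
\hat h(y)&=\int_0^1e^{\tau-1}\big[\hat h(\tau y)+\langle\nabla\hat h(\tau y),y\rangle\big]\,d\tau\\
&\ge(1-1/e)h(O)+\mathbb E\langle g-\ell,\,y-\mathbf 1_O\rangle .
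\end{aligned}$$

Adding $\langle\ell,y\rangle$ gives $\hat f(y)\ge f(O)-h(O)/e+\mathbb E\langle g,y-\mathbf 1_O\rangle$. Pipage rounding now gives (6) with ratio $1-\kappa/e$. ∎

**Proof of Theorem 2.** Let $\pi_1^*,\dots,\pi_k^*$ attain $F^*$. Put

$$G_t=\frac1k\sum_jr_t(\pi_j^*(x_t)),\qquad B_t=\langle q_t,r_t\rangle,\qquad D_t=G_t-B_t,$$

and $\Delta_t=\rho F^*-F(p_t)\le1$. Then $\sum_tD_t\le R$.

Let $\mathbb E_t$ condition on the past and on $p_t$. Definition 1 gives $\mathbb E_tD_t\ge\Delta_t$ and $\mathbb E_tB_t\le1$. Since $G_t,B_t\in[0,k']$, we have $D_t^2\le k'(D_t+2B_t)$. For $\eta\in(0,1]$, the inequality $e^a\le1+a+a^2$ on $[-1,1]$ yields

$$\mathbb E_te^{-\eta D_t/k'}\le1-\frac\eta{k'}\big[(1-\eta)\mathbb E_tD_t-2\eta\big]\le\exp\Big(-\frac\eta{k'}(\Delta_t-3\eta)\Big).$$

Thus $\exp\big(\frac\eta{k'}\sum_t(\Delta_t-3\eta-D_t)\big)$ has expectation at most one. Apply Markov's inequality with $\eta=\sqrt{k'\ln(1/\delta)/(3T)}$. With probability at least $1-\delta$,

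$$\sum_t\Delta_t\le\sum_tD_t+2\sqrt{3k'T\ln(1/\delta)}.\tag{8}$$

Dividing by $T$ proves the theorem. ∎

**Proof of Corollary 1.** Put $\Lambda=\ln(eN/k)$. We may assume $T\ge k'(\Lambda+\ln(2/\delta))$, since otherwise the bound is negative. By monotonicity we may take the $\pi_j^*$ distinct.

In round $t$, give policy $\pi$ the weight $\exp\big(\frac\eta{k'}\sum_{\tau<t}r_\tau(\pi(x_\tau))\big)$, where $\eta=\sqrt{k'\Lambda/(3T)}$. Round $t$ multiplies the total weight by at most $\exp(\eta(1+\eta)B_t/k')$. By the AM–GM inequality, the final total is at least $k\exp(\frac\eta{k'}\sum_tG_t)$. Hence

$$\sum_tD_t\le\eta\sum_tB_t+k'\Lambda/\eta .$$

Also $\mathbb E_te^{B_t/k'}\le e^{2/k'}$. So with probability at least $1-\delta/2$, we have $\sum_tB_t\le2T+k'\ln(2/\delta)\le3T$, and then $\sum_tD_t\le2\sqrt{3k'T\Lambda}$. Combining this with (8) at level $\delta/2$ bounds the error by $2\sqrt6\,\sqrt{k'(\Lambda+\ln(2/\delta))/T}$, and $2\sqrt6<5$. ∎

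**Proof of Theorem 3.** Take $q$ uniform on a $k$-set $O$, and $f(S)=|S\cap O|/k$. Then $f^+(q)=1$, so $\rho^*\le k'/k$.

Randomly permuting a tuple does not change its value. So in the definition of $f^+(q)$ it suffices to require that each item $s$ occur $kq_s$ times in expectation. Linear programming duality gives

$$f^+(q)=\min\Big\{k\langle q,h\rangle:\ \sum_jh(o_j)\ge f(\{o_1,\dots,o_k\})\ \text{ for all }o\in\mathcal S^k\Big\}.$$

Constant tuples force $h\ge0$, and then truncating $h$ at $1$ preserves feasibility. Take an optimal $h\in[0,1]^n$, sample $L\sim\mu_q$, and put $r=\rho^*kh\in[0,k']^n$. Then

$$\langle q,r\rangle=\rho^*f^+(q)\le\mathbb Ef(L),\qquad \frac1k\sum_jr(o_j)\ge\rho^*f(\{o_1,\dots,o_k\}).$$

So this sampler has ratio $\rho^*$. Conversely, average (3) over a law attaining $f^+(q)$. The bracket has mean zero, so any sampler of ratio $\rho$ satisfies (5) with $\rho$. In particular $\rho^*\ge\max(\rho_1,\rho_2)$. The upper bounds follow from Lemma 3 and the two tuples below.

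*(a)* Let $A$ be a uniformly random set of $n/k$ items, and let $f(S)=\mathbf 1[S\cap A\ne\emptyset]$. Choose one position uniformly and fill it with a uniform item of $A$. Fill the other positions with uniform items outside $A$. Given $A$, each $o_j$ is uniform on $\mathcal S$, so the tuple is balanced, and $v^*=1$. Any fixed $m$-set misses $A$ with probability $\beta$. Hence $v=\rho_1$.

*(b)* Split $\mathcal S$ into a part $U$ of size $a=2(n-k)$ and a part $U'$ of size $a'=2k-n$. Put $\Gamma=a+2(1-\theta)a'$. With probability $a/\Gamma$, let $A$ be a uniform pair in $U$. Otherwise let $A$ be a uniform singleton in $U'$. Again let $f(S)=\mathbf 1[S\cap A\neq\emptyset]$.

Let $(o_j)$ list, in random order, all of $U'$ together with a uniform half of $U$. If $A$ is a pair, condition this half to contain exactly one item of $A$. By complementation, each item of $U$ is included with probability $1/2$ given $A$. So the tuple is balanced, and $v^*=1$.

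Consider a set of at most $m$ items that contains fractions $\alpha$ of $U$ and $\alpha'$ of $U'$. It meets a uniform pair of $U$ with probability

$$2\alpha-\alpha^2+\frac{\alpha(1-\alpha)}{a-1}\ \le\ \rho_2+2(1-\theta)(\alpha-\theta)+\frac1{4(n-k)} .$$

Its expected reward is therefore at most

$$\rho_2+\frac{2(1-\theta)}{\Gamma}\big[a(\alpha-\theta)+a'(\alpha'-\rho_2)\big]+\frac1{4(n-k)} .$$

The bracket is nonpositive, because $a\theta+a'\rho_2=m\ge a\alpha+a'\alpha'$. ∎

**Proof of Theorem 4.** By Lemma 3, choose a balanced tuple and $\epsilon\in(0,1)$ with $v+3\epsilon\le\rho v^*$. Apply Lemma 4 with $M\ge T/\epsilon$ and $N\ge k^2Q/\epsilon$. Averaged over the instance, the algorithm's expected reward minus $\rho F^*$ is at most $-\epsilon$. Some fixed instance therefore satisfies the same bound.

For proper algorithms, fix $k$ items. Let $f$ be the indicator of a uniformly random one of them, and let $(o_j)$ be an independent uniform ordering of all $k$. This tuple is balanced and its rewards are additive. In the instance of Lemma 4 we have $F^*=1$.

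Make the algorithm look up its chosen policies with $m$ further calls and use the policies returned. In the censored run, all of these lie outside $J$. At each state, a fixed list of at most $m$ policies outside $J$ succeeds with probability at most $\rho_0$, independently across states. For fixed $N$ there are finitely many such lists. By the law of large numbers, the expected value of the best one is at most $\rho_0+\epsilon$ once $M$ is large.

The true run therefore has expected reward at most $\rho_0+\epsilon+k^2(Q+m)/N$. Take $\epsilon=\min(1,\rho-\rho_0)/3$ and $K=k^2(m+1)/\epsilon$, and fix an instance as before. ∎

## References

- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA, 2014.
- G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
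- D. Dey, T. Y. Liu, M. Hebert, J. A. Bagnell. Contextual sequence prediction with application to control library optimization. RSS, 2012.
- A. Ene, H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924, 2026.
- U. Feige, M. Feldman, I. Talgam-Cohen. Oblivious rounding and the integrality gap. APPROX, 2016.
- M. Feldman, A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248, 2025.
- M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
- Y. Filmus, R. Schwartz, A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.
- Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS, 2020.
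- I. Nikolaou, E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
- S. Ross, J. Zhou, Y. Yue, D. Dey, J. A. Bagnell. Learning policies for contextual submodular prediction. ICML, 2013. arXiv:1305.2532.
- M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS, 2008.
- M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
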